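\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathptmx,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{srule}[theorem]{Rule}
\newtheorem*{contiex}{Continuation of Example \ref{ex}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathtt{M}}
\newcommand{\kM}{k_{\mathtt{M}}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\ph}{\widehat{\mathtt{p}}^{J,\mathtt{M}}}
\newcommand{\vol}{\mathtt{vol}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{\mathbb{L}^{1}}}
\newcommand{\one}{\mathbf{1}}

\title{The price of balanced splitting in data-dependent density estimation
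for the Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $d\geq 2$. For large $N$ we construct a solution of the heat equation, made
of at most $N$ isotropic Gaussians, for which every histogram on an axis-parallel
tree with balanced cuts needs of order $N(\ln\ln N)^{d-1}$ cells to reach a fixed
small $\mathbb{L}^1$-error. Axes, cut positions, pruning and heights may all be
chosen with knowledge of the solution. The longest-edge median rule of Jensen,
Merle and Prohl attains this order for all such mixtures, and is therefore
optimal in the worst case among balanced rules. Gessaman's rule needs of order
$N^d$ samples, while an unbalanced tree needs $\mathcal{O}(N)$.
\end{abstract}

\section{Introduction}
\label{s1}

Let $d\geq2$ and $T>0$ be fixed, and let $p_0$ be a probability density function
(pdf) on $\Rd$. Under standard assumptions, the solution of the
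{\em Fokker-Planck equation}
\begin{equation}
\label{fpe}
\partial_tp=-\sum_{i}\partial_{x_i}(b_i\,p)
+\frac12\sum_{i,j}\partial_{x_i}\partial_{x_j}
\bigl((\pmb{\sigma}\pmb{\sigma}^{\top})_{ij}\,p\bigr),\qquad p(0,\cdot)=p_0,
\end{equation}
is approximated at time $T$ by the pdf $p^J$ of the last iterate of the Euler scheme
\begin{equation}
\label{euler}
\mathbf{Y}^{j+1}=\mathbf{Y}^{j}+\tau\,\mathbf{b}(\mathbf{Y}^j)
+\pmb{\sigma}(\mathbf{Y}^j)(\mathbf{W}_{(j+1)\tau}-\mathbf{W}_{j\tau}),
\qquad \mathbf{Y}^0\sim p_0,\quad \tau=T/J,
\end{equation}
where $\mathbf{W}$ is a Wiener process. Jensen, Merle and Prohl \cite{JMP} recover
$p^J$ by a method of the following form.

\begin{algorithm}
\label{alg}
Choose $J,\M\in\mathbb{N}$.
\begin{itemize}
\item[1)] {\bf (Sampling)} Draw $\M$ independent copies of $\mathbf{Y}^J$, with
empirical measure $\mu_\M$.
\item[2)] {\bf (Splitting rule)} Use the sample to cut $\Rd$ recursively into boxes.
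\item[3)] {\bf (Estimator)} On each resulting cell $A$, set $\ph=\mu_\M(A)/\vol(A)$.
\end{itemize}
\end{algorithm}

They study two splitting rules, which both leave the same number $\kM$ of points
in every cell. {\em Gessaman's rule} \cite{Ges} cuts at sample quantiles, one
coordinate after the other. The {\em Binary Tree Cuboid (BTC) rule} cuts a longest
edge at the sample median. Strong $\mathbb{L}^1$-consistency is shown in
\cite{JMP} for the first rule and left open for the second, which performs better
in the experiments. The method is motivated there by nonlinear approximation
\cite{DV}, and pruning and cross-validation are among the suggested improvements.

We ask how much such changes can gain. Suppose that $N$ cubes, of freely chosen
sizes and positions, resolve the solution. How many cells does Algorithm \ref{alg}
need? The answer depends on a feature that the two rules share. For
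$0<\alpha\leq\frac12$, we call a tree {\em $\alpha$-balanced} if every cut leaves
at least a fraction $\alpha$ of the sample points of the current box on each side.
This condition is also common in the theory of random forests; see e.g.\ \cite{WA}.

\begin{example}
\label{ex}
Let $\mathbf{b}=\mathbf{0}$ and $\pmb{\sigma}=\varepsilon\,\pmb{Id}_d$ with
$\varepsilon>0$, so that $p^J=p(T,\cdot)$. Let $p_0$ belong to the class
$\mathcal{G}_N$ of mixtures of at most $N$ isotropic Gaussians, with arbitrary
weights, centres and variances. The case $N=1$ contains the test problem of
\cite[Example 1.3]{JMP}. Fix an accuracy
\[
0<\delta<\delta_d:=\frac{1}{d\,2^{d+3}} .
\]
Table \ref{tab} gives the smallest $\M$ for which a rule, with suitable $\kM$,
achieves $\nrm{p(T,\cdot)-\ph}\leq\delta$ with probability at least $\frac12$ for
every $p_0\in\mathcal{G}_N$.
\end{example}

\begin{table}[h]
\centering
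\begin{tabular}{ll}
\toprule
Splitting rule & Sample size as $N\to\infty$\\
\midrule
Any $\alpha$-balanced axis-parallel rule & $\gtrsim N(\ln\ln N)^{d-1}$\\
BTC rule & $\asymp N(\ln\ln N)^{d-1}$\\
Gessaman's rule & $\asymp N^d$\\
An unbalanced dyadic rule & $\lesssim N$\\
\bottomrule
\end{tabular}
\caption{Example \ref{ex}. The constants depend only on $d$, $\delta$ and $\alpha$.}
\label{tab}
\end{table}

Our main result, Theorem \ref{lower}, gives the first line. It uses one initial
density for all $\alpha$-balanced trees at once, and it allows arbitrary heights
on the leaves. Hence no choice of axes, pruning or cross-validation among such
trees removes the factor $(\ln\ln N)^{d-1}$.

Theorem \ref{upper} shows that this factor is exact. For a pdf $f$, let
\begin{equation}
\label{eN}
e_N(f):=\inf\Bigl\{\Bigl\lVert f-\sum_{t=1}^N\omega_t\frac{\one_{Q_t}}{\vol(Q_t)}
\Bigr\rVert_{\mathbb{L}^1}:\ Q_t\text{ axis-parallel cubes},\ \omega_t\geq0,\
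\sum_t\omega_t\leq1\Bigr\}.
\end{equation}
Whenever $p^J$ exists, and for every $\delta>0$ and $N\geq16$, the BTC estimator
satisfies
\[
\nrm{p^J-\ph}\leq 2e_N(p^J)+\delta
\qquad\text{if}\quad \kM\geq C\quad\text{and}\quad \M/\kM\geq CN(\ln\ln N)^{d-1},
\]
with probability at least $1-4e^{-\M/C}$, where $C=C(d,\delta)$. No regularity of
$p^J$ is needed. The consistency of the BTC rule is a by-product.

\medskip

The closest earlier result that we know is the packing lemma of Dickerson, Duncan
and Goodrich \cite{DDG}, which gives $\mathcal{O}(\log^{d-1}n)$ bounds for
approximate queries in longest-edge $k$-d trees on $n$ points. Such a count,
applied cube by cube, leads to $N(\ln N)^{d-1}$ cells. Lemma \ref{onescale}
refines it, and Lemma \ref{manyscales} reduces the logarithm to an iterated one.
The lower bound for $k$-d trees in \cite{DF}, see also \cite{VKD}, concerns growing
dimension. That of \cite{XCT} concerns the pointwise effect of a global minimal
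leaf size in regression. We are not aware of an earlier lower bound, superlinear
in $N$, for all balanced trees in fixed dimension. The sampling error is
controlled as in Lugosi and Nobel \cite{LN}. The last line of Table \ref{tab} is
included to show that balance causes the loss. Its rule follows known
constructions with nested cubes \cite{AMNSW,CDPX}; see \cite{DLS} for related
guarantees for other histogram estimators.

The lower bound is asymptotic, with $d$ fixed, and its example has peaks of
extremely different widths. We do not expect the factor to be visible in
simulations. Oblique cuts and averages of several trees are not covered.

Section \ref{s2} fixes the setting. Section \ref{s3} proves the lower bound and
Section \ref{s4} the upper bounds. Section \ref{s5} completes Example \ref{ex}.

\section{Assumptions, splitting rules and the sampling error}
\label{s2}

\subsection{Assumptions and splitting rules}

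We assume only that $\mathbf{Y}^J$ has a pdf $p^J$. Then the sample points have
distinct coordinates almost surely. A {\em box} is a product of intervals
$[a_i,b_i)\cap\mathbb{R}$ with $-\infty\leq a_i<b_i\leq\infty$, called its
{\em edges}. A {\em tree} is a finite binary tree of boxes with root $\Rd$, in which
each inner node is cut into its two children by a hyperplane perpendicular to an
axis. Its leaves are the cells. The estimator vanishes on unbounded cells.

A tree is {\em $\alpha$-balanced for a measure $\nu$} if $\nu(v')\geq\alpha\nu(v)$
whenever $v'$ is a child of $v$. If no measure is named, we mean $\nu=\mu_\M$. In
that case every leaf contains a sample point, so there are at most $\M$ leaves.

\begin{srule}[Gessaman]
\label{ges}
Let $\M=\kM n^d$. For $i=1,\dots,d$, divide every current box in direction $i$
into $n$ boxes with equally many sample points.
\end{srule}

\begin{srule}[BTC]
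\label{btc}
Let $\M=\kM2^{\kappa}$. In each of $\kappa$ rounds, cut a longest edge of every
current box at the sample median. Unbounded edges have infinite length, and ties
go to the lowest index.
\end{srule}

The second tree is $\frac12$-balanced. The first partition comes from a
$\frac13$-balanced tree, obtained by halving groups of strips as evenly as
possible. The next rule uses half-open dyadic cubes and is not balanced.

\begin{srule}[Dyadic]
\label{dya}
Let $2\leq\kM\leq\M$.
\begin{itemize}
\item[(I)] In order of increasing size, mark each dyadic cube that contains at
least $\kM$ sample points lying in no smaller marked cube.
\item[(II)] Cut $\Rd$ into its orthants and treat each as follows. If the current
box contains marked cubes, let $Q$ be the smallest dyadic cube containing them
all. Isolate $Q$ by at most $2d$ cuts, divide it into its $2^d$ dyadic children,
and treat these in the same way.
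\end{itemize}
\end{srule}

At most $\M/\kM$ cubes are marked. Each $Q$ in (II) is marked or has two children
that contain marked cubes. So there are at most $2\M/\kM$ such $Q$, and the tree
has at most $C(d)\,\M/\kM$ leaves.

\subsection{The sampling error}

\begin{theorem}[{\cite[Lemma 1]{LN}}]
Let $\mathcal{A}$ be a family of partitions of $\Rd$ with at most $\R$ cells each,
which induces at most $\Delta$ partitions of any $2\M$ points. Then, for $\eta>0$,
\[
\mathbb{P}\Bigl[\sup_{\mathcal{P}\in\mathcal{A}}\sum_{A\in\mathcal{P}}
\bigl\lvert\mu_\M(A)-\mathbb{P}_{\mathbf{Y}^J}[A]\bigr\rvert>\eta\Bigr]
\leq4\Delta\,2^{\R}e^{-\M\eta^2/32}.
\]
\end{theorem}

Let $\mathbf{E}_\R$ denote this supremum over all trees with at most $\R$ leaves.
The partition that such a tree induces on $2\M$ points is determined by its shape,
its axes and the numbers of points in its leaves. Hence
$\Delta\leq4^\R d^\R\binom{2\M+\R}{\R}$, and
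\begin{equation}
\label{vc}
\mathbb{P}[\mathbf{E}_\R>\eta]\leq
4\bigl(8de(2\M/\R+1)\bigr)^{\R}e^{-\M\eta^2/32}.
\end{equation}
The right-hand side is at most $4e^{-\M\eta^2/64}$ once $\M/\R\geq C(d,\eta)$.

\section{A lower bound for all balanced trees}
\label{s3}

\begin{theorem}
\label{lower}
Let $d\geq2$, $0<\alpha\leq\frac12$, $\mathbf{b}=\mathbf{0}$ and
$\pmb{\sigma}=\varepsilon\,\pmb{Id}_d$ with $\varepsilon>0$. There are $c>0$ and
$N_0$, depending only on $d$ and $\alpha$, such that for each $N\geq N_0$ some
$p_0\in\mathcal{G}_N$ has the following property. For all $J,\M\in\mathbb{N}$,
with probability at least $1-1/N$,
\[
\nrm{p(T,\cdot)-g}\geq\delta_d
\]
for every $\alpha$-balanced tree with at most $cN(\ln\ln N)^{d-1}$ leaves and every
function $g$ that is constant on each of its leaves.
\end{theorem}

The solution will contain columns of small peaks, parallel to each of the $d$
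axes. A single generation of columns is too light to affect the balance of nearby
cuts. While a tree approaches the columns of one direction, it is forced to slice
those of the other directions lengthwise. Afterwards it has to separate the peaks
in every slice anew. We nest many generations, so that the columns together carry
half of the mass.

In this section, $N$ is sufficiently large in terms of $d$ and $\alpha$.

\subsection{Construction of the solution}
\label{s31}

Set
\[
H=\lfloor(\ln N)^{1/(12d)}\rfloor,\quad S=H^{3d},\quad D=S^2,\quad G=S^6,\quad
\Lambda=\frac{2d}{\delta_d},\quad K=\sum_{H<j\leq H^2}\frac1j .
\]
Then $D\leq\sqrt{\ln N}$ and $(\ln\ln N)/(13d)\leq K\leq\ln H$.

We call a family of bounded intervals $Z$ {\em $\Lambda$-separated} if their open
neighbourhoods of radius $\Lambda|Z|$ are pairwise disjoint. Let an interval $I$
meet at least two members. For each $Z$ that it meets, $I$ contains a piece of
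length $\Lambda|Z|$ of the neighbourhood of $Z$. Therefore
\begin{equation}
\label{sep}
\Bigl\lvert I\cap\bigcup Z\Bigr\rvert\leq |I|/\Lambda .
\end{equation}

\noindent{\bf A template.} We fix disjoint half-open intervals
$C_1<\dots<C_{H^2}$ of equal length in $(0,1)$. The {\em gap of index $j$} is the
interval between $C_j$ and $C_{j+1}$, or between $C_{H^2}$ and $1$. We also fix a
pdf $\gamma$, carried by the gaps, such that
\begin{itemize}
\item the gap of index $j$ has mass $1/(jK)$ if $j>H$, and mass $0$ otherwise;
\item $\gamma$ has $\mathbb{L}^1$-distance at most $1/(dN)$ from a Gaussian pdf.
\end{itemize}
To obtain these, take a Gaussian with nearly all its mass in $(0,1)$. Place very
short intervals $C_j$ so that the gaps have nearly the prescribed masses, and
renormalise the Gaussian on each gap.

\medskip
\noindent{\bf Generations.} The only {\em cluster} of generation $1$ is $[0,1)$.
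Every cluster of generation $s\leq S+1$ is divided into $G$ half-open {\em blocks}
of equal length. For $s\leq S$, we place in each block, from left to right,
\[
\text{a left {\em core}},\qquad n_s\text{ {\em teeth}},\qquad\text{a right {\em core}}.
\]
These are $\Lambda$-separated intervals of a common length $h_s$, and their
neighbourhoods lie inside the block. Each tooth and each right core carries a
rescaled copy of $\gamma$, and each left core carries a reflected copy. The images
of $C_1,\dots,C_{H^2}$ in the cores, taken closed on the left and open on the
right, are the clusters of generation $s+1$. In either core, exactly $j$ of these
clusters lie between the gap of index $j$ and the teeth.

There are $1/w_s$ blocks of generation $s$, and we choose $n_s$ as follows:
\[
\frac1{w_s}=G(2H^2G)^{s-1},\qquad
n_s=\Bigl\lfloor\frac{Nw_s^d}{2^ddS}\Bigr\rfloor,\qquad
u_s:=\frac{w_s}{2H^2}=Gw_{s+1}.
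\]
Note that
\begin{equation}
\label{small}
\ln(1/w_{S+1})=\mathcal{O}(S\ln S)=o(D).
\end{equation}
In particular $n_s\geq1$. All later generations lie inside the cores. So the teeth
of all generations together form a $\Lambda$-separated family, as do the cores of
any single generation.

\medskip
\noindent{\bf The measure.} Let $\xi_s$ be the average of the measures on the
cores of generation $s$, and $\zeta_s$ the average of those on its teeth. Put a
copy of $\gamma$ on each block of generation $S+1$, and let $\rho$ be the average
of these copies. Define
\begin{equation}
\label{mu}
\mu=\frac12\rho^{\otimes d}+\frac1{2dS}\sum_{s=1}^S\sum_{a=1}^d\mu_{s,a},\qquad
\mu_{s,a}=\xi_s^{\otimes(a-1)}\otimes\zeta_s\otimes\xi_s^{\otimes(d-a)}.
\end{equation}
We call $\rho(I)$ the {\em size} of an interval $I$. The measure $\rho$ is carried
by the clusters of generation $s+1$, each of which has size $u_s$. We record three
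further properties.
\begin{itemize}
\item[{\bf (P1)}] For $t\geq s$, the measures $\xi_t$, $\zeta_t$ and $\rho$ give
mass $w_s$ to each block of generation $s$. Hence
$\xi_t(I),\zeta_t(I)\leq\rho(I)+2w_s$ for every interval $I$.
\item[{\bf (P2)}] For $t<s$, the measures $\xi_t$ and $\zeta_t$ vanish on the
clusters of generation $s$.
\item[{\bf (P3)}] The measure $\mu_{s,a}$ is an average of $2^{d-1}n_sw_s^{-d}$
product measures on cubes, which we call {\em peaks of direction $a$}. Their
number lies between $N/(4dS)$ and $N/(2dS)$, so each has weight at most $2/N$ in
$\mu$.
\end{itemize}
By \eqref{small}, $\rho^{\otimes d}$ is an average of at most $N/2$ product
measures on cubes. Thus $\mu$ has at most $N$ components, each within $1/N$ of an
isotropic Gaussian. Identifying $\mu$ with its density, we obtain
\begin{equation}
\label{close}
q\in\mathcal{G}_N\qquad\text{with}\qquad\nrm{q-\mu}\leq1/N .
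\end{equation}
Finally, we dilate the whole construction until all variances in $q$ exceed
$\varepsilon^2T$. This preserves separation, (P1)--(P3) and \eqref{close}.
Subtracting $\varepsilon^2T$ from each variance gives $p_0\in\mathcal{G}_N$ with
$p(T,\cdot)=p^J=q$.

\subsection{Balanced trees slice the peaks}

\begin{proposition}
\label{det}
Let $\mathcal{T}$ be a tree that is $\frac\alpha2$-balanced for $\mu$ and has all
its leaves at depth $D$. Refine its leaves into $\R'$ boxes in total, and let $g$
be constant on each of these boxes. Then
\[
\nrm{\mu-g}\geq3\delta_d-\frac{2d\R'}{N}\Bigl(\frac{32}{\alpha K}\Bigr)^{d-1}.
\]
\end{proposition}

\begin{proof}
Every leaf has $\mu$-mass at most $(1-\frac\alpha2)^D$, which is less than
$\frac12w_{S+1}^d$ by \eqref{small}. Since $\mu\geq\frac12\rho^{\otimes d}$,
\begin{equation}
\label{inner}
\text{a node whose edges all have size at least $w_{S+1}$ is not a leaf.}
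\end{equation}
In Steps 1--4 we fix a generation $s\leq S$.

\medskip
\noindent{\bf Step 1:} (Balance in mass gives balance in size.) Call a node
{\em clean} if one of its edges lies in a cluster of generation $s$. Descendants
of clean nodes are clean. Let $v$ be a clean node whose edges all have size at
least $u_s$. Let $v'$ be a child of $v$ that keeps a fraction $\theta$ of the size
of the cut edge. We claim that
\begin{equation}
\label{bal}
\theta\geq\alpha/8 .
\end{equation}
By balance, $\mu(v')\geq\frac\alpha4\rho^{\otimes d}(v)$. We bound $\mu(v')$ from
above through \eqref{mu}. The generations $t<s$ contribute nothing, by (P2). For
generation $s$, we use (P1) and $\rho(I)+2w_s\leq5H^2\rho(I)$ for each edge $I$ of
$v$. For $t>s$, we use (P1) with $s+1$ in place of $s$, and
$2w_{s+1}\leq2\rho(I)/G$. After division by $\rho^{\otimes d}(v)$, this gives
\[
\frac\alpha4\leq\frac{(5H^2)^d}{2S}
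+\Bigl(\theta+\frac2G\Bigr)\Bigl(1+\frac2G\Bigr)^{d-1},
\]
where the last term also covers $\frac12\rho^{\otimes d}$. Since $S=H^{3d}$,
\eqref{bal} follows for large $N$.

\medskip
\noindent{\bf Step 2:} (Most products of blocks lie in clean nodes.) A {\em tile}
is a product $B=B_1\times\dots\times B_d$ of blocks of generation $s$. Let $v(B)$
be the deepest node that contains $B$. By \eqref{inner}, this node has a cut, which
passes through the interior of $B$. We claim that $v(B)$ is clean for at least
half of the tiles.

Call $B$ {\em central} if each $B_i$ has at least $S^3$ blocks of its cluster on
either side. At most a fraction $2d/S^3$ of the tiles are not central. Suppose that
$B$ is central, and that $v=v(B)$ is not clean and is cut in direction $i$. The
$i$-th edge of $v$ contains $B_i$ and leaves its cluster, so it contains at least
$S^3$ blocks. All tiles $B'$ with $v(B')=v$ have $B_i'=B_i$. They therefore form at
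most a fraction $S^{-3}$ of the tiles contained in $v$. Nodes of equal depth are
disjoint. Summing over the depths, we find that $v(B)$ fails to be clean for at
most a fraction $(2d+D)/S^3\leq\frac12$ of the tiles.

\medskip
\noindent{\bf Step 3:} (A fixed share of the mass is sliced.) Let $\mathbf{x}$ be a
point such that $x_a$ lies in a tooth of generation $s$, while each $x_i$ with
$i\neq a$ lies in a core of generation $s$, in the gap of index $j_i$. Let
$I_1\times\dots\times I_d$ be the leaf containing $\mathbf{x}$. We write
$\mathbf{x}\in F_{s,a}$ if
\begin{equation}
\label{good}
\rho(I_i)\leq\frac{16}{\alpha}\,j_iu_s\ \text{ for all }i\neq a,
\qquad\text{or}\qquad\rho(I_i)<u_s\ \text{ for some }i\neq a .
\end{equation}
We claim that
\begin{equation}
\label{share}
\sum_{a=1}^d\mu_{s,a}(F_{s,a})\geq2^{-d}.
\end{equation}

Choose a tile $B$ uniformly at random. Independently for each $i$, draw $x_i^+$
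from the measure on the right core of $B_i$, and draw $x_i^0$ from the average of
the measures on its teeth. Let $x_i^-$ be the point of the left core that
corresponds to $x_i^+$ under reflection. If $j_i$ is the common gap index of
$x_i^\pm$, then
\[
\rho([x_i^-,x_i^0])=\rho([x_i^0,x_i^+])=j_iu_s .
\]
A {\em candidate of direction $a$} has $a$-th coordinate $x_a^0$ and, for
$i\neq a$, $i$-th coordinate $x_i^-$ or $x_i^+$. The laws of the $2^{d-1}$
candidates of direction $a$ average to $\mu_{s,a}$. By Step 2, it suffices for
\eqref{share} to show the following: if $v(B)$ is clean, then for some $a$ a
candidate of direction $a$ lies in $F_{s,a}$.

We walk down from $v(B)$. A direction $i$ is {\em open} as long as the $i$-th edge
contains $x_i^0$ and at least one of $x_i^\pm$, and {\em closed} afterwards. At the
start, all directions are open. We stop as soon as $d-1$ directions are closed or
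some edge has size less than $u_s$. Until then, the current node has a cut by
\eqref{inner}, and \eqref{bal} applies. If the cut is in direction $i$, we move as
follows.
\begin{itemize}
\item[(i)] If $i$ is open and the new edge containing $x_i^0$ also contains one of
$x_i^\pm$, we go to that child.
\item[(ii)] If $i$ is open and this new edge contains neither point, its size is at
most $2j_iu_s$. By \eqref{bal}, the edge being cut has size at most
$16j_iu_s/\alpha$. We go to the other child. Its edge contains one of $x_i^\pm$,
which we call $x_i$, and direction $i$ is now closed.
\item[(iii)] If $i$ is closed, we go to the child whose edge contains $x_i$.
\end{itemize}
When the walk stops, some direction $a$ is still open. The final node therefore
contains a candidate $\mathbf{x}$ of direction $a$, and with it the leaf of
$\mathbf{x}$. If $d-1$ directions are closed, (ii) gives the first alternative in
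\eqref{good}. Otherwise some edge has size less than $u_s$. It is not the $a$-th
edge, whose size is at least $j_au_s$, so the second alternative holds. This proves
\eqref{share}.

\medskip
\noindent{\bf Step 4:} (Each slice is light.) Let $\nu$ be a peak of generation $s$
and direction $a$, normalised to mass one, and let $A=I_1\times\dots\times I_d$ be
a leaf. We claim that
\begin{equation}
\label{light}
\nu(A\cap F_{s,a})\leq\Bigl(\frac{32}{\alpha K}\Bigr)^{d-1}.
\end{equation}
Put $\ell_i=\rho(I_i)/u_s$. Consecutive gaps of a core enclose a cluster of size
$u_s$, so $I_i$ meets at most $\lfloor\ell_i\rfloor+1$ gaps of a given core. If
$\ell_i<1$ for some $i\neq a$, then $\nu(A)\leq1/(HK)\leq K^{1-d}$. Otherwise, the
points of $A\cap F_{s,a}$ satisfy $j_i\geq\alpha\ell_i/16$ for all $i\neq a$. In
each of these $d-1$ directions, this leaves at most $2\ell_i$ gaps, each of mass at
most $16/(\alpha\ell_iK)$. As $\nu$ is a product measure, \eqref{light} follows.

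\medskip
\noindent{\bf Step 5:} (The error.) We may assume that $g\geq0$ and $\int g\leq2$.
In particular, $g$ vanishes on unbounded boxes. Let $f_a$ be the density of
$\frac1{2dS}\sum_s\mu_{s,a}(\,\cdot\cap F_{s,a})$, and let $f=\sum_af_a$. Then
$f\leq\mu$, and $\int f\geq2^{-d}/(2d)=4\delta_d$ by \eqref{share}.

Fix $a$ and a bounded box $A$ of the refinement. Suppose first that $A$ meets the
cubes of two peaks of direction $a$. Either its $a$-th edge meets two teeth, or it
meets exactly one tooth, of generation $s$ say. In the latter case, all peaks of
direction $a$ met by $A$ have generation $s$, and another edge of $A$ meets two
cores of that generation. In both cases, \eqref{sep} shows that $f_a$ vanishes
outside a fraction $1/\Lambda$ of the volume of $A$. If instead $A$ meets at most
one peak of direction $a$, we use \eqref{light} and (P3). Altogether,
\[
\int_A\min(f_a,g)\leq\frac1\Lambda\int_Ag
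+\frac2N\Bigl(\frac{32}{\alpha K}\Bigr)^{d-1}.
\]
We sum over $A$ and $a$, and recall that $2d/\Lambda=\delta_d$. The assertion then
follows from
\[
\nrm{\mu-g}\geq\int(f-g)_+\geq\int f-\sum_{a=1}^d\int\min(f_a,g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $p_0$ from Subsection \ref{s31}. Let $\mathcal{T}_0$ be any $\alpha$-balanced
tree, with $\R$ leaves. We show that Proposition \ref{det} applies to $g$ with
$\R'\leq\R+N$.

If $\M<\sqrt N$, let $\mathcal{T}$ be any complete tree of depth $D$ with cuts at
$\mu$-medians. Since $\R\leq\M$, the common refinement of the two trees has at most
$2^D\sqrt N\leq N$ boxes.

Now let $\M\geq\sqrt N$. Every box is a leaf of a tree with at most $2d+1$ leaves.
By \eqref{vc} with $\eta=N^{-1/8}$, and by \eqref{close}, we have with probability
at least $1-1/N$
\[
\lvert\mu_\M(A)-\mu(A)\rvert\leq N^{-1/8}+N^{-1}\leq\alpha^D/3
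\qquad\text{for all boxes }A .
\]
This event does not depend on $\mathcal{T}_0$. Each node $v$ of $\mathcal{T}_0$ of
depth at most $D$ has $\mu_\M(v)\geq\alpha^D$, and hence
$\frac23\leq\mu(v)/\mu_\M(v)\leq\frac43$. So the truncation of $\mathcal{T}_0$ at
depth $D$ is $\frac\alpha2$-balanced for $\mu$. We obtain $\mathcal{T}$ by
extending its shallower leaves to depth $D$ with cuts at $\mu$-medians. The common
refinement of $\mathcal{T}$ and $\mathcal{T}_0$ has at most $\R+2^D\leq\R+N$ boxes.

In both cases, Proposition \ref{det} and \eqref{close} give
\[
\nrm{p(T,\cdot)-g}\geq3\delta_d-\frac1N
-2d\Bigl(\frac{\R}{N}+1\Bigr)\Bigl(\frac{416\,d}{\alpha\ln\ln N}\Bigr)^{d-1}.
\]
This is at least $\delta_d$ if $\R\leq cN(\ln\ln N)^{d-1}$, with $c$ small and $N$
large.
\end{proof}

\section{Matching upper bounds}
\label{s4}

\subsection{Long cells in the BTC tree}

In this subsection we consider a tree with $\R=2^\kappa$ leaves, all at depth
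$\kappa$, in which every cut divides a longest edge. The positions of the cuts are
arbitrary. Cubes are closed and axis-parallel, and a box is {\em $h$-long} if it
has an edge longer than $h$. For integers $\ell,r\geq0$, put
\[
\beta(\ell,r)=2^{-r}\sum_{0\leq i\leq\ell-2}\binom ri .
\]
The first lemma refines the count in \cite{DDG}. Once a small fraction of the
leaves is set aside, the cost per cube does not depend on the depth.

\begin{lemma}
\label{onescale}
Consider $n$ cubes of side $h$, and a node $v$ with $2^t$ leaves below it. For
every integer $r\geq0$, at most
\[
2^t\beta(d,r)+2^d\binom{r}{d-1}n
\]
of these leaves are $h$-long and meet one of the cubes.
\end{lemma}

\begin{proof}
Let $L(v)$ be the number in question. Let $b(v,Q)$ be the number of directions in
which the edge of $Q$ is contained in that of $v$. Put $W(v)=\sum2^{b(v,Q)}$, where
the sum runs over the cubes that meet $v$. Then $W(v)\leq2^dn$, and $W$ does not
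increase from a node to a child.

Suppose that both edges created by the cut of $v$ are longer than $h$. If $Q$ meets
both children $v',v''$, then its edge in the direction of the cut lies in that of
$v$, but in that of neither child. In this case, therefore,
\begin{equation}
\label{add}
W(v')+W(v'')\leq W(v).
\end{equation}

We prove by induction on $t$, for all $\ell,r\geq0$: if $v$ has at most $\ell$
edges longer than $h$, then
\begin{equation}
\label{ind}
L(v)\leq2^t\beta(\ell,r)+\binom{r}{\ell-1}W(v).
\end{equation}
We may assume that $L(v)>0$, so that $v$ is $h$-long, $\ell\geq1$ and $W(v)\geq1$.
We may also assume that $r\geq\ell-1$, since otherwise $\beta(\ell,r)=1$. This
settles $t=0$. For $\ell=1$ the right-hand side does not depend on $r$, so we may
further assume that $r\geq1$.

Let $t\geq1$. The edge that is cut is longer than $h$. If both new edges are longer
than $h$, we apply \eqref{ind} with $(\ell,r)$ to both children and use
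\eqref{add}. Otherwise, one child has at most $\ell-1$ edges longer than $h$. We
apply \eqref{ind} to it with $(\ell-1,r-1)$, and to the other child with
$(\ell,r-1)$. By Pascal's identity, the sum of the two bounds is at most the
right-hand side of \eqref{ind}. The lemma is the case $\ell=d$.
\end{proof}

The choice $r=\kappa$ shows that a single cube of side $h$ meets at most
\begin{equation}
\label{U}
U:=2^d(\kappa+1)^{d-1}
\end{equation}
$h$-long leaves. For cubes of many different sizes, we cannot set aside a fixed
fraction of the leaves for each size. We use instead that few sizes matter along
any one branch.

\begin{lemma}
\label{manyscales}
Let $0<\eta<1$ and $\kappa\geq\kappa_0(d,\eta)$. For any $n$ cubes whose sides are
integer powers of $2$, there is a set $\mathcal{E}$ of leaves such that
\begin{itemize}
\item[(a)] $\#\mathcal{E}\leq\eta\R+C(d)\,n(\ln\kappa)^{d-1}$;
\item[(b)] for each of the cubes $Q$, of side $h$, the $h$-long leaves outside
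$\mathcal{E}$ cover at most a fraction $\eta$ of the volume of $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma=U/\eta$. A leaf belongs to $\mathcal{E}$ if, for one of the cubes $Q$,
of side $h$, it meets $Q$, is $h$-long, and has no edge shorter than $h/\Gamma$. A
leaf with such a short edge covers at most a fraction $1/\Gamma$ of $Q$. So (b)
follows from \eqref{U}.

For $h\in2^{\mathbb{Z}}$, call an inner node {\em $h$-critical} if its cut creates
an edge with length in $[h/\Gamma,h]$. Let $V_h$ be the set of $h$-critical nodes
with no $h$-critical proper ancestor. The nodes in $V_h$ are disjoint. Each node is
critical for at most $2(1+\log_2\Gamma)$ values of $h$. Writing $\R(v)$ for the
number of leaves below $v$, we obtain
\begin{equation}
\label{sum}
\sum_h\sum_{v\in V_h}\R(v)\leq2(1+\log_2\Gamma)\,\kappa\R .
\end{equation}

Let a leaf $A$ belong to $\mathcal{E}$ because of a cube $Q$ of side $h$. Let $v$
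be its ancestor in $V_h$, or $v=A$ if there is none. No proper ancestor of $v$ is
$h$-critical, so no edge of $v$ has its length in $[h/\Gamma,h]$. No edge of $v$ is
shorter than $h/\Gamma$ either, because $A\subseteq v$. Thus all edges of $v$ are
longer than $h$. Since $v$ meets $Q$, it contains a corner of $Q$.

The case $v=A$ therefore accounts for at most $2^dn$ leaves. For each $h$ and each
$v\in V_h$, we apply Lemma \ref{onescale} to the cubes of side $h$ that have a
corner in $v$. Every cube is used at most $2^d$ times. With \eqref{sum}, we get
\[
\#\mathcal{E}\leq2(1+\log_2\Gamma)\,\kappa\,\beta(d,r)\,\R
+4^d\binom r{d-1}n+2^dn .
\]
Take $r=\lceil2\log_2\kappa\rceil$. Then $\beta(d,r)\leq(r+1)^d\kappa^{-2}$, so the
coefficient of $\R$ tends to zero as $\kappa\to\infty$. This proves (a).
\end{proof}

\subsection{Comparison with the best $N$ cubes}

\begin{theorem}
\label{upper}
Let $d\geq2$ and $\delta>0$. There is $C=C(d,\delta)$ with the following property.
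Let $p^J$ be any pdf, $N\geq16$ and $\kM\geq C$. Suppose that Algorithm \ref{alg}
uses
\begin{itemize}
\item[(a)] the BTC rule \ref{btc} with $\M/\kM\geq CN(\ln\ln N)^{d-1}$, or
\item[(b)] Gessaman's rule \ref{ges} with $\M/\kM\geq CN^d$, or
\item[(c)] the dyadic rule \ref{dya} with $\M/\kM\geq CN$.
\end{itemize}
Then $\nrm{p^J-\ph}\leq2e_N(p^J)+\delta$ with probability at least $1-4e^{-\M/C}$.
\end{theorem}

\begin{proof}
Let $\eta\in(0,1)$ be small in terms of $d$ and $\delta$. Choose $g$ as in
\eqref{eN} with $\nrm{p^J-g}\leq e_N(p^J)+\eta$. Let $\R$ be the bound on the
number of leaves from Section \ref{s2}. For large $C$, \eqref{vc} gives
$\mathbf{E}_\R\leq\eta$ with the stated probability.

Let $\Pi$ denote averaging over the cells, with value zero on unbounded cells. Then
$\nrm{\ph-\Pi p^J}\leq\mathbf{E}_\R$. On a cell $A$, the integral of
$|p^J-\Pi p^J|$ is at most $2\int_Ap^J$. It is also at most
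$2\int_A|p^J-g|+\int_A|g-\Pi g|$. Hence, for every set $\mathcal{E}$ of cells,
\begin{equation}
\label{dec}
\nrm{p^J-\ph}\leq2\nrm{p^J-g}+3\mathbf{E}_\R
+2\underbrace{\sum_{A\in\mathcal{E}}\mu_\M(A)}_{=:{\bf I}}
+\underbrace{\sum_{A\notin\mathcal{E}}\int_A|g-\Pi g|}_{=:{\bf II}} .
\end{equation}
It remains to choose $\mathcal{E}$ so that ${\bf I}$ and ${\bf II}$ are at most
$C(d)\eta$.

\medskip
\noindent{\bf Verification of (a):} Cover each cube $Q_t$ of $g$, of side $h_t$, by
a grid of small cubes of side $h_t'\in2^{\mathbb{Z}}\cap(\eta h_t/2,\eta h_t]$. At
most $\lceil2/\eta\rceil^d$ are needed, of total volume at most $2^d\vol(Q_t)$.
Take $\mathcal{E}$ from Lemma \ref{manyscales}, applied to all the small cubes.
Every cell has empirical mass $1/\R$, so
\[
{\bf I}\leq\eta+C(d,\eta)\,N(\ln\log_2\R)^{d-1}/\R\leq2\eta
\]
if $C$ is large. For the last inequality, use $\ln\log_2\R\leq3\ln\ln N$ when
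$\R\leq N^2$, and $N\leq\sqrt\R$ otherwise.

The integral $\int_A|\one_{Q_t}-\Pi\one_{Q_t}|$ vanishes if $A\subseteq Q_t$, and it
is always at most $2\vol(A\cap Q_t)$. The $h_t'$-long cells outside $\mathcal{E}$
cover at most a fraction $2^d\eta$ of $Q_t$. A cell that is neither $h_t'$-long nor
contained in $Q_t$ meets $Q_t$ only in the boundary layer of width $\eta h_t$. This
layer has relative volume at most $2d\eta$. Thus ${\bf II}\leq2(2^d+2d)\eta$.

\medskip
\noindent{\bf Verification of (b):} Let $\mathcal{E}$ consist of the cells whose
$i$-th edge, for some $i$, contains an endpoint of the $i$-th edge of some $Q_t$.
When a box is divided in direction $i$, at most $2N$ of its $n$ parts contain such
an endpoint. Hence ${\bf I}\leq2dN/n\leq\eta$. On all other cells $g$ is constant,
so ${\bf II}=0$.

\medskip
\noindent{\bf Verification of (c):} At the cost of a further error $\eta$, we may
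take $g$ to be a combination of at most $C(d,\eta)N$ indicators of dyadic cubes.
Let $\mathcal{D}$ be the family of dyadic children of marked cubes. Group the
points of $\Rd$ by the smallest member of $\mathcal{D}$ that contains them, with
one outer group for the points in no member. Each group is a union of cells. By the
marking rule, the outer group has fewer than $\kM$ sample points in each orthant,
and every other group has fewer than $\kM$ in total.

The indicator of a dyadic cube $Q$ can be non-constant on only one group. This is
the group of the smallest member of $\mathcal{D}$ containing $Q$, or the outer
group if there is no such member. Let $\mathcal{E}$ consist of the cells in these
groups, for the cubes of $g$. Then ${\bf II}=0$ and
${\bf I}\leq2^dC(d,\eta)N\kM/\M\leq\eta$.
\end{proof}

\begin{remark}
For every pdf $f$, we have $e_N(f)\to0$ as $N\to\infty$. By part (a) and the
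Borel--Cantelli lemma, the BTC estimator converges to $p^J$ in $\mathbb{L}^1$
almost surely, for fixed $J$, if $\kM\to\infty$ and $\kM/\M\to0$. This is the
consistency statement left open in \cite[Remark 3.1]{JMP}.
\end{remark}

\begin{remark}
If the cubes in \eqref{eN} are required to have a common side length, then
$\M/\kM\geq CN$ suffices in (a). Indeed, all small cubes then have the same side
$h'$. We let $\mathcal{E}$ consist of the $h'$-long cells that meet one of them,
and use Lemma \ref{onescale} with a fixed $r$ such that $\beta(d,r)\leq\eta$. So
the loss in Theorem \ref{lower} requires peaks of different widths.
\end{remark}

\section{Solutions with $N$ peaks}
\label{s5}

\begin{contiex}
The first line of Table \ref{tab} follows from Theorem \ref{lower}, since a
balanced tree has at most $\M$ leaves. It includes the lower bound for the BTC
rule.

An isotropic Gaussian is within $\delta/4$ of a mixture of $n_0=n_0(d,\delta)$
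uniform densities on cubes, whatever its centre and variance. Since
$p(T,\cdot)\in\mathcal{G}_N$, we get $e_{n_0N}(p(T,\cdot))\leq\delta/4$. The three
upper bounds now follow from Theorem \ref{upper} with accuracy $\delta/2$ and a
constant $\kM$.

It remains to bound Gessaman's rule from below. Let $p(T,\cdot)$ be the equally
weighted mixture of $N$ Gaussians with variance $h^2>\varepsilon^2T$ and centres
$(42ht,0,\dots,0)$, $t=1,\dots,N$. The intervals $Z_t=[42ht-h,42ht+h]$ are
$10$-separated. The first marginal of $p(T,\cdot)$ dominates a function $f\geq0$
that is carried by these intervals and has mass $0.68/N$ on each. The first
marginal $g$ of the estimator has mass at most one and is constant on each of $n$
intervals. Those that meet two of the $Z_t$ contribute at most $\frac1{10}$ in
total to $\int\min(f,g)$, by \eqref{sep}. Each of the others contributes at most
$0.68/N$. For $n\leq N/10$ and every sample, we conclude that
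\[
\nrm{p(T,\cdot)-\ph}\geq\int f-\int\min(f,g)
\geq0.68\Bigl(1-\frac nN\Bigr)-\frac1{10}>\frac12 .
\]
Hence Gessaman's rule needs $\M\geq n^d>(N/10)^d$, which completes Table \ref{tab}.
\end{contiex}

\end{document}
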